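\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\LARGE One Gradient at a Time: A Short Convergence Proof for Federated Learning with Neural Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with neural composition, each client trains a reduced copy of the global model. Yan \textit{et al.} gave a non-convex convergence bound for such a framework, called Heroes, by combining three lemmas. We prove the bound with no auxiliary lemma. Completing the square in the smoothness inequality and applying Jensen's inequality reduces a whole round to one stochastic gradient of one client. The argument improves every constant, admits a learning rate six times larger, and needs no independence between clients. We also write down the recursion that the original analysis leaves implicit, extend the proof to sampled clients and unequal update frequencies, and give counterexamples to several broader readings of the theorem.
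\end{abstract}

\begin{IEEEkeywords}
\emph{Federated Learning, Neural Composition, Local SGD, Convergence Analysis}.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} alternates between local training on clients and aggregation at a parameter server (PS). Clients with few resources may receive only a reduced model. Their gradients are then evaluated away from the global model for two reasons: they start from a different point, and they move during local training.

The main theorem of Yan \textit{et al.} \cite[Theorem 1]{heroes} quantifies both effects for Heroes. Consider $N$ clients, $H$ rounds, $\tau$ local iterations per round and reduction errors $\alpha_n^h$. Let $L$, $\sigma$ and $G$ be the usual smoothness, variance and gradient constants. For a learning rate $\eta\le\frac{1}{6L\tau}$, the theorem states that
\begin{align}
&\frac1H\sum_{h=0}^{H-1}\E\|\nabla F(\bx^h)\|^2\le\frac{4}{H\eta\tau}\big(F(\bx^0)-F(\bx^*)\big)\notag\\
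&\qquad+\frac{6L^2}{HN}\sum_{h=0}^{H-1}\sum_{n=1}^N\E\alpha_n^h+\frac{L\eta\tau}{3}(G^2+18\sigma^2).\label{eq:target}
\end{align}
We write $\E\alpha_n^h$ because the errors may be random.

The derivation in \cite{heroes} rests on three lemmas, which are stated there without proof. They bound the local drift, the second moment of the global update, and the inner product of that update with the gradient. The shortest alternative we know treats a round as one step of biased stochastic gradient descent (SGD) \cite{biased,suntao}. It still needs a descent lemma for biased steps, a bias estimate, a variance estimate and a drift estimate.

We show that no separate estimate of the global update is needed. The contributions of this paper are the following:
\begin{itemize}
\item We prove Eq.~\eqref{eq:target} from one pathwise inequality and one estimate for a single stochastic gradient. The complete proof is in Section~\ref{sec:analysis}, and it gives a stronger bound.
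\item We extend the same argument to client sampling and unequal local update frequencies.
\item We make the scope of the theorem precise. In particular, Eq.~\eqref{eq:target} is false if clients run unequal numbers of iterations and their updates are averaged without rescaling. We prove a corrected bound for that case.
\end{itemize}

\section{Background and Motivation}

\subsection{Federated Learning with Neural Composition}
Client $n\in\{1,\dots,N\}$ has an expected loss $F_n:\mathbb{R}^d\to\mathbb{R}$. A random batch $\xi$ of its data gives an unbiased estimate $\nabla F_n(\bx;\xi)$ of $\nabla F_n(\bx)$. The global loss is $F=\frac1N\sum_nF_n$, with a minimizer $\bx^*$, and the initial model $\bx^0$ is fixed.

Neural composition \cite{flanc} represents a model as the product $\bx=\bv\cdot\bu$ of a basis and a coefficient. In round $h$, Heroes sends client $n$ only some blocks of $\bu^h$. Filling the other blocks with zeros gives the reduced coefficient $\hat{\bu}_n^h$, whose error is $\alpha_n^h=\|\bu^h-\hat{\bu}_n^h\|^2$.

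\subsection{From a Round to a Single Gradient}
The global update is an average of $N\tau$ stochastic gradients. These are dependent, because the noise in one iteration changes the points at which later gradients are evaluated. Jensen's inequality would let us treat them one at a time. Applied to the raw gradients, however, it contributes $L\eta\tau G^2$ to the bound, which is three times what Eq.~\eqref{eq:target} allows.

The remedy is to shift each gradient of client $n$ by $\nabla F(\bx^h)-\nabla F_n(\bx^h)$ first. The shifts sum to zero, so the global update is unchanged. Each shifted gradient is now an approximation of $\nabla F(\bx^h)$ on its own, and Jensen's inequality is accurate enough.

\section{Analyzed Framework}\label{sec:framework}

Each round $h$ consists of three phases.

\subsubsection{\textbf{Model Assignment}}
Before the batches of the round are drawn, each client receives a starting point with
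\begin{equation}\label{eq:start}
\|\bx^h-\hx_n^h(0)\|^2\le\alpha_n^h.
\end{equation}
The assignment may depend on the past in any way. For $\hx_n^h(0)=\bv^h\cdot\hat{\bu}_n^h$, Eq.~\eqref{eq:start} holds when the basis is scaled to have operator norm at most one.

\subsubsection{\textbf{Local Training}}
For $t=0,\dots,\tau-1$, client $n$ draws a fresh batch $\xi_{n,t}^h$, computes $\bg_{n,t}^h=\nabla F_n(\hx_n^h(t);\xi_{n,t}^h)$, and sets
\begin{equation}\label{eq:local}
\hx_n^h(t+1)=\hx_n^h(t)-\eta\,\bg_{n,t}^h.
\end{equation}
Here ``fresh'' means independent of the batch's \emph{past}, which consists of the earlier rounds, the assignments of round $h$, and the client's own earlier batches.

\subsubsection{\textbf{Global Aggregation}}
The PS adds the mean of the local increments $\hx_n^h(\tau)-\hx_n^h(0)$ to the global model:
\begin{equation}\label{eq:global}
\bx^{h+1}=\bx^h-\frac{\eta}{N}\sum_{n=1}^N\sum_{t=0}^{\tau-1}\bg_{n,t}^h.
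\end{equation}

The analysis in \cite{heroes} does not display its recursion, but its lemmas describe this one. Its Lemma~1 sums over all $N$ clients and $\tau$ iterations, and uses $\alpha_n^h$ to bound a squared distance between models. Its Lemma~2 makes the global update vanish with $\eta$, whatever the reduction errors are, as Eq.~\eqref{eq:global} does. Those lemmas have no term for the approximate refactorization or the block-wise training and averaging of the implemented system, and we do not model these either. We use none of the lemmas below.

\section{Convergence Analysis}\label{sec:analysis}

We work under the three assumptions of \cite{heroes}, each required for all $n$, $\bx$ and $\by$.

\smallskip
\noindent\textbf{Assumption 1. (\textit{Smoothness})}
\[
\|\nabla F_n(\bx)-\nabla F_n(\by)\|\le L\|\bx-\by\|.
\]
\noindent\textbf{Assumption 2. (\textit{Bounded Variance})}
\[
\E_\xi\|\nabla F_n(\bx;\xi)-\nabla F_n(\bx)\|^2\le\sigma^2.
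\]
\noindent\textbf{Assumption 3. (\textit{Bounded Gradients})}
\[
\E_\xi\|\nabla F_n(\bx;\xi)\|^2\le G^2.
\]

Assumption~1 is the standard meaning of smoothness with modulus $L$, and it is this constant that \cite[Alg.~2]{heroes} estimates. The one-sided inequality printed in \cite{heroes} is not sufficient by itself (Section~\ref{sec:examples}). Integrating $\nabla F$ along a segment gives
\begin{equation}\label{eq:smooth}
F(\by)-F(\bx)\le\langle\nabla F(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2.
\end{equation}
Assumption~3 gives $\|\nabla F_n\|\le G$ and makes each $F(\bx^h)$ integrable. We may suppose that every $\E\alpha_n^h$ is finite.

\smallskip
\noindent\textbf{Theorem 1.} Let Assumptions 1--3 and Eqs.~\eqref{eq:start}--\eqref{eq:global} hold, and put $s=L\eta\tau$. If $0<s\le1$, then
\begin{align}
&\frac1H\sum_{h=0}^{H-1}\E\|\nabla F(\bx^h)\|^2\le\frac{2}{H\eta\tau}\big(F(\bx^0)-F(\bx^*)\big)\notag\\
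&\qquad+\frac{2L^2}{HN}\sum_{h=0}^{H-1}\sum_{n=1}^N\E\alpha_n^h+2s^2G^2+s\sigma^2.\label{eq:main}
\end{align}
In particular, Eq.~\eqref{eq:target} holds whenever $\eta\le\frac{1}{6L\tau}$.

\smallskip
\noindent\textit{Proof.} Fix $h$, write $\ba=\nabla F(\bx^h)$, and define
\[
\bz_{n,t}=(1-s)\ba+s\big(\nabla F_n(\bx^h)-\bg_{n,t}^h\big).
\]
The vectors $\nabla F_n(\bx^h)$ average to $\ba$, so by Eq.~\eqref{eq:global} the $N\tau$ vectors $\bz_{n,t}$ average to $\ba+L(\bx^{h+1}-\bx^h)$. Completing the square in Eq.~\eqref{eq:smooth} and applying Jensen's inequality, we get
\begin{align}
&2L\big(F(\bx^{h+1})-F(\bx^h)\big)+\|\ba\|^2\notag\\
&\quad\le\|\ba+L(\bx^{h+1}-\bx^h)\|^2\le\frac1{N\tau}\sum_{n,t}\|\bz_{n,t}\|^2.\label{eq:square}
\end{align}
Given the past of $\xi_{n,t}^h$, the vector $\bz_{n,t}$ has variance at most $s^2\sigma^2$ and mean $(1-s)\ba+s(\nabla F_n(\bx^h)-\nabla F_n(\hx_n^h(t)))$. Convexity of $\|\cdot\|^2$ and Assumption~1 therefore give
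\begin{align}
&\E\|\bz_{n,t}\|^2-(1-s)\E\|\ba\|^2\notag\\
&\quad\le sL^2\,\E\|\bx^h-\hx_n^h(t)\|^2+s^2\sigma^2\notag\\
&\quad\le sL^2\big(2\E\alpha_n^h+2\eta^2t^2G^2\big)+s^2\sigma^2.\label{eq:single}
\end{align}
The last step uses $\bx^h-\hx_n^h(t)=(\bx^h-\hx_n^h(0))+\eta\sum_{j<t}\bg_{n,j}^h$, together with Eq.~\eqref{eq:start} and Assumption~3.

Take expectations in Eq.~\eqref{eq:square}, insert Eq.~\eqref{eq:single} with $t\le\tau$, and divide by $s$:
\begin{align*}
\E\|\ba\|^2\le{}&\frac{2}{\eta\tau}\E\big[F(\bx^h)-F(\bx^{h+1})\big]\\
&+\frac{2L^2}{N}\sum_{n=1}^N\E\alpha_n^h+2s^2G^2+s\sigma^2.
\end{align*}
Averaging over $h$ and using $F(\bx^H)\ge F(\bx^*)$ proves Eq.~\eqref{eq:main}. If $s\le\frac16$, then $2s^2\le\frac s3$, and Eq.~\eqref{eq:target} follows term by term.\hfill$\blacksquare$

\smallskip
Eq.~\eqref{eq:square} holds for every outcome and Eq.~\eqref{eq:single} concerns one client, so no independence between clients is used. The coefficient of the reduction error is also a third of that in Eq.~\eqref{eq:target}. Hence Eq.~\eqref{eq:target} remains true for bases of operator norm up to $\sqrt3$.

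\section{Client Sampling and Adaptive Local Update}\label{sec:extension}

Heroes samples its clients and gives them different frequencies. This section, which is not needed for Theorem~1, adds both features.

In round $h$, let the PS draw a uniformly random set $\cN^h$ of $K$ clients, independently of earlier rounds. Before any batch of the round is drawn, it assigns them starting points satisfying Eq.~\eqref{eq:start} and frequencies $\tau_n^h\in\{1,\dots,\tau\}$. Client $n$ returns $\bd_n^h=\hx_n^h(\tau_n^h)-\hx_n^h(0)$. In Eq.~\eqref{eq:target}, we now read $\frac1N\sum_n\E\alpha_n^h$ as $\E[\frac1K\sum_{n\in\cN^h}\alpha_n^h]$.

\smallskip
\noindent\textbf{Theorem 2.} Let Assumptions 1--3 hold, let $0<\eta\le\frac1{6L\tau}$, and suppose that $K=N$ or $K\ge6$.
\begin{itemize}
\item[(a)] If $\bx^{h+1}=\bx^h+\frac1K\sum_{n\in\cN^h}(\tau/\tau_n^h)\bd_n^h$, then Eq.~\eqref{eq:target} holds.
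\item[(b)] If $\bx^{h+1}=\bx^h+\frac1K\sum_{n\in\cN^h}\bd_n^h$, then Eq.~\eqref{eq:target} holds after adding to its right side the term
\begin{equation}\label{eq:idle}
\frac{G^2}{HK}\sum_{h=0}^{H-1}\E\sum_{n\in\cN^h}\Big(1-\frac{\tau_n^h}{\tau}\Big).
\end{equation}
\end{itemize}

\noindent\textit{Proof.} Keep $s$ and $\ba$ as above, and put
\[
\bar\ba=\frac1K\sum_{n\in\cN^h}\nabla F_n(\bx^h),\qquad\bb=\ba+\frac{s}{1-s}(\ba-\bar\ba).
\]
Given the earlier rounds, $\bar\ba$ has mean $\ba$. Its variance is zero if $K=N$. Otherwise it is the variance of a sample mean drawn without replacement,
\[
\frac{N-K}{K(N-1)}\cdot\frac1N\sum_{n=1}^N\|\nabla F_n(\bx^h)-\ba\|^2\le\frac{G^2}{K}\le\frac{G^2}{6}.
\]
Since $1-s\ge\frac56$, it follows that
\begin{equation}\label{eq:sampling}
(1-s)\E\|\bb\|^2\le(1-s)\E\|\ba\|^2+\tfrac15s^2G^2.
\end{equation}
Now define $\bz_{n,t}=(1-s)\bb+s(\nabla F_n(\bx^h)-\bg_{n,t}^h)$ for $n\in\cN^h$.

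For (a), give $\bz_{n,t}$ the weight $1/(K\tau_n^h)$ for $t<\tau_n^h$. Because $(1-s)\bb+s\bar\ba=\ba$, the weighted mean is $\ba+L(\bx^{h+1}-\bx^h)$, so Eq.~\eqref{eq:square} holds with these weights. Conditionally on the earlier rounds, $\cN^h$ and the assignments, Eq.~\eqref{eq:single} holds with $\bb$ in place of $\ba$. The weighted mean of $t^2$ is at most $\tau^2/3$. Using Eq.~\eqref{eq:sampling} and concluding as before, we obtain Eq.~\eqref{eq:main} with $2s^2G^2$ replaced by
\[
\tfrac23s^2G^2+\tfrac15sG^2\le\big(\tfrac19+\tfrac15\big)sG^2\le\tfrac13sG^2.
\]

For (b), set $\bg_{n,t}^h=\mathbf 0$ for $\tau_n^h\le t<\tau$, and give every $\bz_{n,t}$ the weight $1/(K\tau)$. The weighted mean is again $\ba+L(\bx^{h+1}-\bx^h)$. The terms with $t<\tau_n^h$ are bounded as in (a). Each remaining term satisfies $\|\bz_{n,t}\|^2\le(1-s)\|\bb\|^2+sG^2$ by convexity. These terms have total weight $\frac1K\sum_{n\in\cN^h}(1-\tau_n^h/\tau)$, which produces Eq.~\eqref{eq:idle}.\hfill$\blacksquare$

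\smallskip
We have not optimized the threshold $K\ge6$. It includes the value $K=10$ used in the experiments of \cite{heroes}.

\section{Evaluation of the Hypotheses}\label{sec:examples}

Each example below relaxes one convention of Theorem~1 and violates Eq.~\eqref{eq:target}. All are one-dimensional, with exact gradients, a constant error $\alpha$, and $\eta=\frac1{6L\tau}$. As $H\to\infty$ and $\sigma\to0$, the right side of Eq.~\eqref{eq:target} tends to
\[
B=6L^2\alpha+G^2/18.
\]
It thus suffices to keep $|F'(x^h)|^2$ at a constant larger than $B$. Let $\varphi$ be a function with
\[
\varphi'(x)=\max\{0,\min\{1,x,4-x\}\}.
\]
It attains its minimum, and $\varphi'$ is $1$-Lipschitz and equals $1$ on $[1,3]$. Except in the first example, $N=\tau=G=1$.

\subsubsection{\textbf{Unequal Frequencies}}
Take $F_1=2\varphi$ and $F_2=-\varphi$, so that $L=G=2$. Let $\tau_1^h=1$, $\tau_2^h=\tau=2$, $\alpha=0$ and $x^0=2$. The two increments are $-2\eta$ and $2\eta$, so their plain average leaves the model fixed. Then $|F'(x^h)|^2=\frac14>\frac29=B$. Consequently, setting $\tau=\max_{n,h}\tau_n^h$, as \cite{heroes} does, is not enough to cover unequal frequencies, and the term in Eq.~\eqref{eq:idle} cannot be omitted. This is an instance of objective inconsistency \cite{fednova}.

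\subsubsection{\textbf{Unscaled Basis}}
Take $F=\varphi$, $L=1$ and $x^0=2$, with basis $v=10$, coefficient $u=\frac15$ and $\hat u=0$. Then $\alpha=\frac1{25}$ and Eq.~\eqref{eq:start} fails. The client starts at $0$ and never moves, so $|F'(x^h)|^2=1>B$.

\subsubsection{\textbf{Averaging Endpoints}}
Suppose the PS averages the final local models instead of adding their increments. Take $F=\varphi$, $L=1$, $x^0=2$ and the starting point $2+\frac16$, so that $\alpha=\frac1{36}$. The local step returns to $2$, and $|F'(x^h)|^2=1>B$.

\subsubsection{\textbf{One-Sided Smoothness}}
The inequality printed in \cite{heroes} is Eq.~\eqref{eq:smooth} for $F_n$, with the gradient taken at $\by$. Every differentiable convex function satisfies it for every $L>0$. Take $F'(x)=\max\{-1,\min\{1,x\}\}$, $L=\frac1{12}$, $\alpha=0$ and $x^0=1$. Then $\eta=2$, $x^h=(-1)^h$, and $|F'(x^h)|^2=1>B$.

Taking the gradient at $\bx$ does not suffice either. The derivative $F'(x)=-\max\{0,\min\{1,3x,4-x\}\}$ has slope at most $1$, so Eq.~\eqref{eq:smooth} holds with $L=1$. Take $x^0=\frac13$ and the starting point $0$, so that $\alpha=\frac19$. The model never moves, and $|F'(x^h)|^2=1>\frac{13}{18}=B$.

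\section{Related Work}

Bounding local drift by a gradient bound, as in the last step of Eq.~\eqref{eq:single}, is standard; see Stich \cite{stich} and Yu \textit{et al.} \cite{yu}. The non-convex proof in \cite{yu} follows the average of the local models at every iteration. It estimates the second moment of the averaged gradient using independence between clients, and handles the inner product separately by polarization. Round-level analyses appear in \cite{fradin,wang}, and analyses with reduced models in \cite{fedmp,zhou}. Like \cite{heroes}, the proof in \cite{zhou} bounds the inner product and the second moment separately. Several of these works obtain a noise term that decreases with the number of clients. Eq.~\eqref{eq:target} claims no such gain, and our use of Jensen's inequality does not give one.

The closest argument is the descent lemma for biased SGD of Ajalloeian and Stich \cite{biased}. For $N=\tau=1$, our computation is a rearrangement of that lemma in the case of additive bias and noise. Sun and Tao \cite{suntao} state a bound of the same type for a federated round, together with an estimate of the round's bias. To reach Eq.~\eqref{eq:target} along that route, one must also bound the variance of the whole round. Assumption~2 does not give this directly, because the local trajectories are random. Eq.~\eqref{eq:square} removes both round-level estimates, and the only variance left is the one that Assumption~2 bounds.

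The shift $\nabla F(\bx^h)-\nabla F_n(\bx^h)$ is the control variate familiar from SVRG \cite{svrg} and SCAFFOLD \cite{scaffold}. Those methods put it into the algorithm, whereas here it appears only in the proof. Our contribution is to combine it with the completed square, so that the round splits before any expectation is taken. In Theorem~2, the rescaling in (a) is the normalized averaging of FedNova \cite{fednova}, and the padding by zero gradients in (b) appears in \cite{yu}.

\section{Conclusion}

The convergence bound of Heroes follows from a completed square, Jensen's inequality and an estimate for one stochastic gradient. This proof gives smaller constants and holds for all $\eta\le\frac1{L\tau}$. The same argument handles sampled clients. It also handles unequal frequencies, provided that the increments are rescaled or the bound includes a term for the skipped iterations.

\end{document}
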